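\documentclass[journal,11pt,onecolumn,draftclsnofoot]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\MSE}{\mathrm{MSE}}
\newcommand{\BER}{\mathrm{BER}}
\newcommand{\mse}{\mathsf{mse}}
\newcommand{\ber}{\mathsf{ber}}
\newcommand{\pto}{\overset{P}{\longrightarrow}}

\begin{document}

\title{A Sharp Threshold for Double Descent of Convex Decoders in Correlated Massive MIMO Systems Under Imperfect CSI}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we determine when adding receive antennas can degrade a convex-relaxation decoder in a massive multiple-input multiple-output (MIMO) system with receive correlation and estimated channels. Simulations have suggested that a box constraint suppresses this double descent effect. We prove that, in the large system limit and above the recovery threshold, the error is monotone in the number of antennas for every correlation spectrum if and only if the data power is at most eight times the pilot energy per user. The threshold is the same for the box and for every other nondegenerate convex constraint containing the transmitted vector. It reflects a general property of constrained least squares, which is monotone for all row gains exactly when the noise standard deviations are confined to a factor of three. Beyond the threshold, we find the exact worst-case increase of a small mean square error, and show that the bit error rate can grow by an unbounded factor. Optimal power allocation removes the effect whenever the data phase has at least one symbol per eight users. We also prove two monotonicity results that hold exactly in finite dimensions, one for zero-forcing with unequal antenna gains and one for square-root decoders with an arbitrary convex penalty in uncorrelated channels.
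\end{abstract}

\section{Introduction}
Massive multiple-input multiple-output (MIMO) systems are built on the premise that a larger array gives a more reliable link \cite{marzetta}. For an optimal receiver this is automatic, since it may ignore the new antennas. A practical receiver estimates the channel state information (CSI) from pilots, treats the estimate as exact, and replaces the search over the constellation by a convex program. For such a receiver the premise needs a proof.

A standard choice of program is the box-relaxation optimization (BRO) \cite{tan}. Its mean square error (MSE) and bit error rate (BER) are known in the large system limit for independent fading \cite{txh,hulu} and for receive correlation \cite{corr}. Alrashdi \cite{source} treated correlation and imperfect CSI together and used the resulting formulas to optimize the pilot power numerically. He also observed in simulations that the BRO avoids \emph{double descent} \cite{belkin}, in which the error falls, rises and falls again as measurements are added. That work does not decide whether this holds in general, or how it depends on the correlation and on the power allocation.

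In learning theory, the same question is known as risk monotonicity \cite{loog}. Optimally tuned ridge regression is monotone for isotropic Gaussian data \cite{nakkiran}, and asymptotically for general covariances \cite{patil}. Several unconstrained maximum likelihood estimators are monotone at finite sample size \cite{sellke}. For convex constraints and independent and identically distributed (iid) Gaussian rows, the limiting error is governed by one fixed-point equation \cite{han}, from which monotonicity can be read off. On the negative side, \cite{nakkiran} gives a two-dimensional counterexample with unequal noise variances. These works do not quantify how unequal the variances must be. This is the relevant issue here, because the estimation error of a correlated channel acts as noise that is largest on the strongest eigenmodes.

In this work, we show that the critical ratio of noise variances is exactly $9$, for every convex constraint containing the signal. In the model of \cite{source}, this becomes the condition
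\begin{equation}\label{eq:headline}
\rho_d\le 8\,\tau_p\rho_p ,
\end{equation}
where $\rho_d$ is the data power and $\tau_p\rho_p$ is the pilot energy per user. Under \eqref{eq:headline}, the observation of \cite{source} is true for every correlation spectrum. When \eqref{eq:headline} fails, no such constraint prevents double descent, and we compute how large the ascent can be. We then prove that optimal power allocation enforces \eqref{eq:headline} unless the data phase is very short. Finally, we give two finite-size theorems. One shows that the same constants govern complex zero-forcing in every dimension. The other covers regularized decoders, whose analysis was proposed in \cite{source}.

Section~\ref{sec:model} sets up the model. Section~\ref{sec:main} states the results and Section~\ref{sec:num} evaluates the constants. The proofs are in Section~\ref{sec:proof}, and Section~\ref{sec:conc} concludes. Two inequalities, which are the origin of the constant $9$, are proved in the Appendix.

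\section{System Model}\label{sec:model}
We adopt the model of \cite{source}. There are $n$ transmitters and $m$ receive antennas, and the channel is $\bm A=\bm R^{1/2}\bm H$. The matrix $\bm H\in\RR^{m\times n}$ has iid $\mathcal N(0,1)$ entries, and the receive correlation matrix $\bm R$ has eigenvalues $r_1,\dots,r_m$. A coherence block holds $\tau_pn$ pilot symbols of power $\rho_p$, with $\tau_p\ge1$, and $\tau_dn$ data symbols of power $\rho_d$. If $\rho$ is the average power and $\alpha\in(0,1)$ is the share of the energy given to the data, then
\begin{equation}\label{eq:budget}
\tau_d\rho_d=\alpha\rho(\tau_p+\tau_d),\qquad p:=\tau_p\rho_p=(1-\alpha)\rho(\tau_p+\tau_d).
\end{equation}
A data vector $\bm x_0$ with $\|\bm x_0\|^2=n$ is received as $\bm y=\sqrt{\rho_d/n}\,\bm A\bm x_0+\bm z$, where $\bm z\sim\mathcal N(\bm 0,\bm I_m)$.

\subsection{Channel Estimation}
With orthogonal pilots, the linear minimum mean square error estimate $\widehat{\bm A}$ has iid Gaussian columns of covariance $\bm R(\bm R+p^{-1}\bm I)^{-1}\bm R$. The error $\bm A-\widehat{\bm A}$ is independent of $\widehat{\bm A}$, and its columns are iid Gaussian with covariance $\bm R_\Delta=\bm R(\bm I+p\bm R)^{-1}$. Hence, in an eigenbasis of $\bm R$, the observation has the law of
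\begin{equation}\label{eq:model}
\bm y=n^{-1/2}\bm\Lambda^{1/2}\bm B\bm x_0+\bm V^{1/2}\bm z .
\end{equation}
Here $\bm B$ is a standard Gaussian matrix known to the receiver, and $\bm\Lambda,\bm V$ are diagonal with entries
\begin{equation}\label{eq:lv}
\lambda_j=\frac{\rho_d\,p\,r_j^2}{1+pr_j},\qquad v_j=1+\frac{\rho_d\,r_j}{1+pr_j}.
\end{equation}
We also consider \eqref{eq:model} with arbitrary positive pairs $(\lambda_j,v_j)$. We say that the \emph{noise spread} is at most $\kappa$ if all $v_j$ lie in a fixed interval $[v_0,\kappa v_0]$. Rescaling \eqref{eq:model} allows us to take $v_0=1$. For the MIMO model \eqref{eq:lv}, whatever $\bm R$ is, the spread is at most
\begin{equation}\label{eq:kappa}
\kappa=1+\frac{\rho_d}{p}=1+\frac{\alpha}{(1-\alpha)\tau_d}.
\end{equation}

\subsection{Symbol Detection via Convex Relaxation}
Let $\mathcal K\subset\RR^n$ be a closed convex set containing $\bm x_0$. The decoder computes
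\begin{equation}\label{eq:dec}
\widehat{\bm x}\in\argmin_{\bm x\in\mathcal K}\big\|\bm y-n^{-1/2}\bm\Lambda^{1/2}\bm B\bm x\big\| .
\end{equation}
In the MIMO model this is least squares with $\widehat{\bm A}$ in place of $\bm A$. Zero-forcing (ZF) is the case $\mathcal K=\RR^n$. The BRO is the case $\mathcal K=[-1,1]^n$ with $\bm x_0\in\{\pm1\}^n$. We measure performance by
\[
\MSE:=\frac1n\|\widehat{\bm x}-\bm x_0\|^2,\qquad \BER:=\frac1n\#\{i:x_{0,i}\widehat x_i\le0\}.
\]

\section{Double Descent Analysis and Power Optimization}\label{sec:main}
\subsection{Large System Error Analysis}
The asymptotic results use the following assumptions.

\begin{assumption}\label{as:1}
As $n\to\infty$, we have $m/n\to\beta$. The pairs $(\lambda_j,v_j)$ stay in a compact subset of $(0,\infty)^2$, and their empirical law converges to the law of a pair $(\lambda,v)$ that does not depend on $\beta$.
\end{assumption}

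In the MIMO model we require the $r_j$ to stay in a compact subset of $(0,\infty)$ and to have a limiting law of mean one, called the \emph{correlation spectrum}. By Szeg\H{o}'s theorem \cite{gray}, this holds for a stationary array whose spectral density has mean one and is bounded above and away from zero. Increasing $\beta$ then means extending the array.

The constraint enters through its localized Gaussian width, as in \cite{chatterjee}. Put $\mathcal E=(\mathcal K-\bm x_0)/\sqrt n$ and, for $\bm g\sim\mathcal N(\bm 0,\bm I_n)$,
\[
h_n(t):=n^{-1/2}\max\{\bm g^\top\bm e:\ \bm e\in\mathcal E,\ \|\bm e\|\le t\}.
\]

\begin{assumption}\label{as:2}
The limit $h(t)=\lim_n\E h_n(t)$ exists for all $t\ge0$ and is not identically zero. Moreover, $\beta>\beta_0:=h'(0^+)^2$.
\end{assumption}

The function $h$ is concave and nondecreasing, with $0\le h(t)\le t$. We write $h'_\pm$ for its one-sided derivatives. The recovery threshold $\beta_0$ equals $1$ for ZF and $1/2$ for the BRO, so the range of $\beta$ is that of \cite{source}. Let $Z$ be a standard normal variable and $Q$ its tail function.

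\begin{theorem}[Limiting MSE and BER]\label{th:limit}
Under Assumptions \ref{as:1} and \ref{as:2}, the function
\begin{equation}\label{eq:V}
V_\beta(t):=\sup_{c>0}\Big\{\beta\,\E\frac{v+\lambda t^2}{1+c\lambda}-\frac{h(t)^2}{c}\Big\},\qquad t\ge0,
\end{equation}
has a unique minimizer $t_\beta>0$, and $\MSE\pto\mse(\beta):=t_\beta^2$. For the BRO, $\BER\pto\ber(\beta):=Q(\mu/2)$, where $\mu>0$ is the unique solution of
\[
F(\mu):=\E\min\{2Z_+/\mu,\,2\}^2=\mse(\beta).
\]
\end{theorem}
\begin{proof}
See Sections \ref{sec:scalar} and \ref{sec:ao}.
\end{proof}

\begin{remark}
Theorem~\ref{th:limit} is only our starting point, and its proof follows the method of \cite{tah,txh}. For the BRO it is the formula of \cite{source}, with the diagonal entries of $\bm R_\Delta$ there taken in an eigenbasis of $\bm R$. Since $F$ is decreasing, $\ber$ is an increasing function of $\mse$.
\end{remark}

\subsection{The Double Descent Threshold}
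The next theorem is our main result.

\begin{theorem}[Sharp threshold]\label{th:main}
Fix any constraint satisfying Assumption \ref{as:2}.
\begin{enumerate}
\item[(a)] The function $\mse$ is nonincreasing on $(\beta_0,\infty)$ for every law of $(\lambda,v)$ with noise spread at most $\kappa$ if and only if $\kappa\le9$.
\item[(b)] In the MIMO model with given powers, $\mse$ is nonincreasing on $(\beta_0,\infty)$ for every correlation spectrum if and only if $\rho_d\le8\tau_p\rho_p$.
\end{enumerate}
For the BRO, both $\mse$ and $\ber$ are strictly decreasing under these conditions.
\end{theorem}
\begin{proof}
Sufficiency is proved in Section \ref{sec:suff}. Necessity follows from Theorem~\ref{th:size}(b) below.
\end{proof}

To describe what happens beyond the threshold, define
\begin{equation}\label{eq:Gamma}
\Psi_\kappa(\zeta):=\zeta\,\frac{\kappa+\zeta^2}{1+\zeta^2},\qquad
\Gamma(\kappa):=\sup_{0<\zeta'\le\zeta}\frac{\Psi_\kappa(\zeta')}{\Psi_\kappa(\zeta)} .
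\end{equation}
The derivative of $\Psi_\kappa$ has the sign of $\zeta^4-(\kappa-3)\zeta^2+\kappa$. Thus $\Gamma(\kappa)=1$ for $1\le\kappa\le9$, while for $\kappa>9$
\begin{equation}\label{eq:Gamma2}
\Gamma(\kappa)=\frac{\Psi_\kappa(\zeta_-)}{\Psi_\kappa(\zeta_+)}>1,\qquad
\zeta_\pm^2=\frac{\kappa-3\pm\sqrt{(\kappa-1)(\kappa-9)}}{2}.
\end{equation}
Let $\eta(t):=h(t)/(t\,h'_+(t))-1\in[0,\infty]$. This vanishes when $\mathcal K-\bm x_0$ is a cone, and it always tends to $0$ as $t\to0$.

\begin{theorem}[Size of the ascent]\label{th:size}
Fix any constraint satisfying Assumption \ref{as:2}.
\begin{enumerate}
\item[(a)] If the noise spread is at most $\kappa$, then for all $\beta'>\beta>\beta_0$,
\[
\mse(\beta')\le\big(\Gamma(\kappa)+\kappa\,\eta(t_\beta)\big)\,\mse(\beta).
\]
\item[(b)] Fix powers with $\rho_d>8\tau_p\rho_p$ and let $\kappa$ be given by \eqref{eq:kappa}. There is a sequence of two-point correlation spectra and of ratios $\beta'>\beta>\beta_0$ along which
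\[
\mse(\beta)\to0,\qquad \mse(\beta')/\mse(\beta)\to\Gamma(\kappa).
\]
For the BRO, $\ber(\beta')=\ber(\beta)^{1/\Gamma(\kappa)+o(1)}$ along this sequence, so $\ber(\beta')/\ber(\beta)\to\infty$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Section \ref{sec:size}.
\end{proof}

\begin{remark}
A spectrum with mass $q$ at $r_s$ and mass $1-q$ at $r_w<r_s$ is that of the stationary array
\[
R_{ii}=1,\qquad R_{ij}=(r_s-r_w)\frac{\sin(\pi q(i-j))}{\pi(i-j)}\quad(i\ne j),
\]
which describes one angular cluster over a diffuse background. The ascent occurs when the number of strong eigenmodes approaches $\beta_0n$. The decoder then fits these modes, together with their estimation error, almost exactly. In the extremal sequence the cluster is narrow and $\beta'/\beta\to1$.
\end{remark}

\begin{remark}
Multiplying $\bm y$ and $\widehat{\bm A}$ by $(\bm I+\rho_d\bm R_\Delta)^{-1/2}$ reduces the noise spread to $1$. By Theorem~\ref{th:main}(a), this restores monotonicity for all powers. A crude filter is enough, provided it equalizes the noise standard deviations of the eigenmodes to within a factor of three.
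\end{remark}

\subsection{Optimal Power Allocation}
We now fix $\rho,\tau_p,\tau_d$ and let $\alpha$ vary as in \eqref{eq:budget}. Write $\mse(\beta,\alpha)$ for the limiting error. By \eqref{eq:kappa}, condition \eqref{eq:headline} reads $\alpha/(1-\alpha)\le8\tau_d$.

\begin{theorem}[Optimal allocation removes double descent]\label{th:power}
Fix any correlation spectrum and any constraint satisfying Assumption \ref{as:2}. For each $\beta>\beta_0$, the error $\mse(\beta,\alpha)$ is nondecreasing in $\alpha$ on the range
\begin{equation}\label{eq:range}
\frac{\alpha}{1-\alpha}\ge\max\{1,3\tau_d\}.
\end{equation}
If $\tau_d\ge1/8$, then $\inf_\alpha\mse(\beta,\alpha)$ is nonincreasing in $\beta$. Both statements also hold for the BER of the BRO.
\end{theorem}
\begin{proof}
See Section \ref{sec:power}.
\end{proof}

We do not claim that the constant $1/8$ is the best possible.

\subsection{Finite Dimensions}
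The constants above are not an artifact of the limit, at least for ZF in complex fading. The next theorem covers, for example, distributed antennas with iid large-scale gains $r_j$.

\begin{theorem}[ZF at finite size]\label{th:zf}
In \eqref{eq:model}, let $\bm B$ and $\bm z$ have iid $\mathcal{CN}(0,1)$ entries, and take $\mathcal K=\mathbb C^n$. Let the pairs $(\lambda_j,v_j)$ be iid, independent of $(\bm B,\bm z)$, with compact support in $(0,\infty)^2$ and noise spread at most $\kappa$. Write $\MSE_m$ for the error with $m$ antennas. Then
\[
\E\,\MSE_{m'}\le\Gamma(\kappa)\,\E\,\MSE_m\qquad\text{for all }m'>m>n\ge1,
\]
and no smaller constant is valid for all dimensions and all such laws. In particular, the expected error is always monotone if and only if $\kappa\le9$.
\end{theorem}
\begin{proof}
See Section \ref{sec:zf}.
\end{proof}

For uncorrelated real channels we can allow any convex regularizer, provided it is added to the unsquared residual, as in the square-root Lasso \cite{bcw}.

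\begin{theorem}[Regularized decoders at finite size]\label{th:sqrt}
Let $\bm R=\bm I_m$. Let $f:\RR^n\to\RR\cup\{\infty\}$ be proper, closed, convex, bounded below and independent of $m$. Define
\[
\widehat{\bm x}:=\argmin_{\bm x}\ \big\|\bm y-\sqrt{\rho_d/n}\,\widehat{\bm A}\bm x\big\|+f(\bm x).
\]
For $m>n$ and every $a\ge0$, the probability $\PP(\MSE\le a)$ is nondecreasing in $m$. If $f(\bm x)=\sum_if_i(x_i)$ and $\bm x_0\in\{\pm1\}^n$, then so is $\PP(x_{0,i}\widehat x_i>0\text{ for all }i\in I)$, for every set $I$ of users.
\end{theorem}
\begin{proof}
See Section \ref{sec:sqrt}.
\end{proof}

\begin{remark}
The penalty need not be tuned, and it may combine the box with an $\ell_1$ or ridge term. The proof applies to any linear model with iid Gaussian design and noise. A restriction on $m$ is needed, since a vanishing ridge penalty gives the minimum norm interpolator, whose error rises as $m$ approaches $n$ from below \cite{hastie}.
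\end{remark}

\section{Numerical Illustration}\label{sec:num}
Table~\ref{tab} evaluates the closed form \eqref{eq:Gamma2}; no simulation is involved. The loss sets in slowly above $\kappa=9$, and $\Gamma(\kappa)\sim\sqrt\kappa/4$ as $\kappa\to\infty$.

\begin{table}[h]
\centering
\caption{Worst-case increase of a small MSE caused by adding antennas.}\label{tab}
\begin{tabular}{c|ccccc}
$\kappa$ & $\le9$ & $10$ & $25$ & $100$ & $1000$\\ \hline
$\Gamma(\kappa)$ & $1$ & $1.012$ & $1.36$ & $2.55$ & $7.92$\\
in dB & $0$ & $0.05$ & $1.3$ & $4.1$ & $9.0$
\end{tabular}
\end{table}

The double descent experiment of \cite{source} uses $\alpha=1/2$ and $\tau_d=3/2$, so $\kappa=5/3$. By Theorem~\ref{th:main}, its conclusion holds on $\beta>1/2$ for every correlation spectrum. With the same block lengths, this guarantee persists exactly up to $\alpha=12/13$.

\section{Proofs}\label{sec:proof}
\subsection{Technical Tool: Convex Gaussian Min-max Theorem}
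Let $\mathcal S\subset\RR^n$ and $\mathcal U\subset\RR^m$ be compact and let $\psi$ be continuous. Let $\bm B,\bm g,\bm g'$ have independent $\mathcal N(0,1)$ entries. The primary optimization (PO) and the auxiliary optimization (AO) are
\begin{align*}
\Phi(\mathcal S)&=\min_{\bm e\in\mathcal S}\max_{\bm u\in\mathcal U}\ -\bm u^\top\bm B\bm e+\psi(\bm e,\bm u),\\
\phi(\mathcal S)&=\min_{\bm e\in\mathcal S}\max_{\bm u\in\mathcal U}\ \|\bm e\|\,\bm u^\top\bm g'-\|\bm u\|\,\bm g^\top\bm e+\psi(\bm e,\bm u).
\end{align*}

\begin{theorem}[CGMT \cite{tah}]\label{th:cgmt}
For every real $a$, $\PP(\Phi(\mathcal S)<a)\le2\PP(\phi(\mathcal S)\le a)$. If $\mathcal S,\mathcal U$ are convex and $\psi$ is convex-concave, then also $\PP(\Phi(\mathcal S)>a)\le2\PP(\phi(\mathcal S)\ge a)$.
\end{theorem}

\subsection{The Scalar Problem}\label{sec:scalar}
For $c>0$ put $w=c\lambda/(1+c\lambda)$ and $\bar w=1-w$. Then $c\,\partial_cw=w\bar w$ and $w/\lambda=c\bar w$. Define
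\begin{gather*}
W(c)=\E w,\qquad X(c)=\E[w\bar w],\qquad S(c)=\E[vw\bar w]/X(c),\\
N(c)=\E[vw^2/\lambda]=cSX,\qquad M(c,t)=\E[w^2(t^2+v/\lambda)]=N+t^2(W-X).
\end{gather*}
The functions $W$, $N$ and $M$ are strictly increasing in $c$. For $t,b\ge0$, let $L(t,b)^2$ be the supremum in \eqref{eq:V} with $b$ in place of $h(t)$, where $L\ge0$.

\begin{lemma}\label{lem:fp}
Let $\beta>\beta_0$. For each $t>0$ there is a unique $c=c(t,\beta)$ with $\beta M(c,t)=h(t)^2$. The function $V_\beta$ is strictly convex, has a unique minimizer $t_\beta>0$, and satisfies
\begin{equation}\label{eq:Vprime}
(V_\beta)'_\pm(t)=\frac2c\big(t\,\beta W(c)-h(t)h'_\pm(t)\big).
\end{equation}
Hence $t=t_\beta$ if and only if there are $c>0$ and $\gamma\in[h'_+(t),h'_-(t)]$ with
\begin{equation}\label{eq:fp}
\beta M(c,t)=h(t)^2,\qquad \beta W(c)=\gamma\,h(t)/t .
\end{equation}
In that case
\begin{equation}\label{eq:key}
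N=t^2(X+\delta W),\qquad \delta:=\frac{h(t)}{t\gamma}-1\in[0,\eta(t)].
\end{equation}
\end{lemma}
\begin{proof}
The $c$-derivative of the expression in \eqref{eq:V} is $(h^2-\beta M)/c^2$. As $c$ increases, $\beta M$ rises from $0$ to a limit above $\beta t^2>h(t)^2$. So the supremum is attained at a unique $c$, which is smooth in $(t,h,\beta)$. The envelope theorem gives \eqref{eq:Vprime}, and also $\partial_bL^2=-2b/c$ at $b=h(t)$.

Fix $t_0>0$, and let $c_0=c(t_0,\beta)$ and $u=\sqrt{v+\lambda t_0^2}/(1+c_0\lambda)$. Insert the bound
\[
\frac{v+\lambda t^2}{1+c\lambda}\ge2u\sqrt{v+\lambda t^2}-u^2(1+c\lambda)
\]
into \eqref{eq:V} and optimize over $c$. This gives
\[
V_\beta(t)\ge2\beta\,\E\big[u\sqrt{v+\lambda t^2}\big]-\beta\,\E u^2-2h(t)\sqrt{\beta\,\E[\lambda u^2]} .
\]
Equality holds at $t_0$, because $c_0^2\beta\E[\lambda u^2]=h(t_0)^2$. The right side is strictly convex in $t$, so $V_\beta$ is strictly convex.

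As $t\to0$ we have $c\to0$ and $h/c\to\sqrt{\beta\E[\lambda v]}$. Thus $V_\beta(t)\to V_\beta(0)$, and \eqref{eq:Vprime} has a negative limit. Also $V_\beta(t)\ge t^2(\beta W(c)-\beta_0)/c$ for every $c$, and the coefficient is positive for large $c$. The minimizer therefore exists and is positive. Finally, \eqref{eq:key} is the quotient of the two equations in \eqref{eq:fp}, and $\gamma\le h(t)/t$ by concavity.
\end{proof}

\subsection{PO and AO Analysis: Proof of Theorem \ref{th:limit}}\label{sec:ao}
With $\bm e=(\bm x-\bm x_0)/\sqrt n$, the objective of \eqref{eq:dec} divided by $\sqrt n$ is
\[
\max_{\|\bm u\|\le1}n^{-1/2}\bm u^\top(\bm V^{1/2}\bm z-\bm\Lambda^{1/2}\bm B\bm e).
\]
Given $\bm z$, this is a PO in the variable $n^{-1/2}\bm\Lambda^{1/2}\bm u$. Its AO is $\phi(\mathcal S)=\min_{\bm e\in\mathcal S}L_n(\|\bm e\|,\bm g^\top\bm e/\sqrt n)$, where
\[
L_n(t,b)=\max_{\|\bm u\|\le1}\big\{\bm u^\top\bm q-b\|\bm\Lambda^{1/2}\bm u\|\big\},\qquad
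\bm q=n^{-1/2}(\bm V^{1/2}\bm z+t\bm\Lambda^{1/2}\bm g').
\]
The function $L_n$ is nonincreasing in $b$, and its Lipschitz constant is bounded in probability. For $b\ge0$, the minimax theorem and Lagrange duality give
\[
L_n(t,b)^2=\min_{\|\bm a\|\le b}\|\bm q-\bm\Lambda^{1/2}\bm a\|^2=\sup_{c>0}\Big\{\sum_j\frac{q_j^2}{1+c\lambda_j}-\frac{b^2}c\Big\}.
\]
The sum converges in probability for each $c\in[0,\infty]$. It is monotone in $c$ with a continuous limit, so the convergence is uniform. Hence $L_n\to L$ in probability, uniformly on compact subsets of $[0,\infty)^2$. Likewise $h_n\to h$ uniformly on compact sets, by Gaussian concentration and monotonicity.

Let $\mathcal S_0=\{\bm e\in\mathcal E:\|\bm e\|\le t_\beta+1\}$. Evaluate the AO at a maximizer in the definition of $h_n(t_\beta)$. Since $L$ is nondecreasing in $t$, we get $\phi(\mathcal S_0)\le V_\beta(t_\beta)^{1/2}+o_P(1)$. On the other hand, $\bm g^\top\bm e/\sqrt n\le h_n(\|\bm e\|)$, so the AO objective is at least $V_\beta(\|\bm e\|)^{1/2}-o_P(1)$, uniformly on $\mathcal S_0$.

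Apply Theorem~\ref{th:cgmt} to $\mathcal S_0$ and to its subset where $|\|\bm e\|-t_\beta|\ge\epsilon$, with $0<\epsilon<1$. With probability tending to one, every minimizer of the PO over $\mathcal S_0$ has norm within $\epsilon$ of $t_\beta$. By convexity, these are exactly the minimizers over $\mathcal E$. This proves the claim for the MSE.

For the BRO, changing signs of coordinates gives $\sqrt n\,\mathcal E=[0,2]^n$, and bit $i$ is wrong when $\sqrt n\,e_i\ge1$. For $\mu>0$, the vector $\bm e^\circ$ with $\sqrt n\,e_i^\circ=\min\{2(g_i)_+/\mu,2\}$ maximizes $\bm g^\top\bm e/\sqrt n-\mu\|\bm e\|^2/4$ on $\mathcal E$. By strong concavity,
\begin{equation}\label{eq:sc}
\frac{\bm g^\top\bm e}{\sqrt n}\le\frac{\bm g^\top\bm e^\circ}{\sqrt n}+\frac\mu4\big(\|\bm e\|^2-\|\bm e^\circ\|^2\big)-\frac\mu4\|\bm e-\bm e^\circ\|^2,\qquad\bm e\in\mathcal E .
\end{equation}
We have $\|\bm e^\circ\|^2\to F(\mu)$, and $F$ decreases from $2$ to $0$. It follows that $h(t)=(1-2Q(\mu))/\mu$ and $h'(t)=\mu t/2$ when $t^2=F(\mu)$, and that $h$ is constant for $t^2\ge2$. So $h$ is differentiable, and $t_\beta^2<2$ by \eqref{eq:Vprime}. Since $F(\mu)\sim2/\mu^2$ as $\mu\to\infty$, we also get $\beta_0=1/2$.

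Choose $\mu$ with $F(\mu)=t_\beta^2$. Let $\mathcal S$ be the closure of the set of $\bm e\in\mathcal E$ with $|\|\bm e\|-t_\beta|\le\epsilon'$ whose fraction of wrong bits differs from $Q(\mu/2)$ by at least $\epsilon$. The limiting empirical law of $\sqrt n\,\bm e^\circ$ has no atom at $1$ and gives mass $Q(\mu/2)$ to $[1,2]$. Hence, with probability tending to one, $\|\bm e-\bm e^\circ\|$ exceeds on $\mathcal S$ a positive constant that does not depend on $\epsilon'$. By \eqref{eq:sc} and $\partial_bL<0$, the value $\phi(\mathcal S)$ then exceeds $V_\beta(t_\beta)^{1/2}$ by a positive constant if $\epsilon'$ is small. Theorem~\ref{th:cgmt} excludes $\mathcal S$, which proves the claim for the BER. \qed

\subsection{Monotonicity: Proof of Theorem \ref{th:main}}\label{sec:suff}
Assume $v\in[1,9]$. Fix $t>0$, write $h=h(t)$, and consider
\[
D(\beta):=\beta W(c(t,\beta))=h^2\,W/M .
\]
We claim that
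\begin{equation}\label{eq:claim}
D(\beta)\le h^2/t^2\quad\Longrightarrow\quad D'(\beta)>0 .
\end{equation}
Put
\begin{equation}\label{eq:omega}
\xi=t^2/c,\qquad\omega=v\bar w+\xi w=w(t^2+v/\lambda)/c,
\end{equation}
and let $\langle Y\rangle=\E[wY]/W$. Then
\[
M=cW\langle\omega\rangle,\qquad c\,\partial_cM=2cW\langle\bar w\omega\rangle,\qquad c\,\partial_cW=W\langle\bar w\rangle .
\]
Since $\partial_\beta c<0$, the inequality $D'>0$ is equivalent to $\partial_c(W/M)<0$, that is, to
\begin{equation}\label{eq:ineq}
2\langle\bar w\omega\rangle>\langle\bar w\rangle\langle\omega\rangle .
\end{equation}
The hypothesis in \eqref{eq:claim} says $\xi\le\langle\omega\rangle$. Because $\langle\omega\rangle=\langle v\bar w\rangle+\xi(1-\langle\bar w\rangle)$, this is the same as $\xi\le\langle v\bar w\rangle/\langle\bar w\rangle$. So \eqref{eq:ineq} is Lemma~\ref{lem:nine} of the Appendix, applied to $a=\bar w$ under $\langle\cdot\rangle$. This proves \eqref{eq:claim}.

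Now let $\beta'>\beta>\beta_0$, take $t=t_\beta$, and put $d=h\,h'_+(t)/t$. Then $D(\beta)\ge d$ by \eqref{eq:fp}, and $d\le h^2/t^2$ by concavity. Suppose that $D(\beta')\le d$. The largest minimizer of $D$ on $[\beta,\beta']$ then exceeds $\beta$. At that point $D\le d$ and $D'\le0$, contrary to \eqref{eq:claim}.

Therefore $D(\beta')>d$, and \eqref{eq:Vprime} gives $(V_{\beta'})'_+(t_\beta)>0$. By convexity, $t_{\beta'}\le t_\beta$. The inequality is strict if $h$ is differentiable at $t_\beta$, as it is for the BRO. Sufficiency in part (b) follows from \eqref{eq:kappa}. \qed

\subsection{The Ascent: Proof of Theorem \ref{th:size}}\label{sec:size}
For $c'<c$ put $\varrho=c/c'$. In this subsection, primes on $w,\bar w,W,X,S,N$ denote values at $c'$. We have $w-w'=(1-1/\varrho)w\bar w'$ and $1\le\bar w'/\bar w\le\varrho$. Hence
\begin{equation}\label{eq:dW}
(1-1/\varrho)X\le W-W'\le(\varrho-1)X .
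\end{equation}

\emph{Part (a).} Let $(t,c,\gamma,\delta)$ and $(t',c',\gamma',\delta')$ be given by Lemma~\ref{lem:fp} at $\beta$ and $\beta'$. We may assume $t'>t$. By concavity, $\gamma'\le\gamma$ and $h(t')/t'\le h(t)/t$. So $\beta'W'\le\beta W$, which forces $c'<c$ and $N'<N$. Concavity also gives
\[
h(t')-t'\gamma'\ge h(t)-t\gamma'\ge h(t)-t\gamma\ge0,
\]
and thus $t'\delta'\ge t\delta$. Using \eqref{eq:key} twice and then \eqref{eq:dW},
\[
t'^2X'=N'-t'^2\delta'W'\le\frac{N'}N\big(N-t^2\delta W'\big)
=\frac{N'}N\,t^2\big(X+\delta(W-W')\big)\le\frac{N'}N\,t^2X(1+\delta\varrho).
\]
Since $N/X=cS$, Lemma~\ref{lem:gamma} of the Appendix yields
\[
t'^2/t^2\le\min\{\Gamma(\kappa),\kappa/\varrho\}(1+\delta\varrho)\le\Gamma(\kappa)+\kappa\,\eta(t).
\]

\emph{Part (b).} We first show that for every $c>0$, the system \eqref{eq:fp} has a solution $(t,\gamma,\beta)$ with $0<t^2\le cS(c)$. Put $t_1^2=N/X=cS$ and $j(t)=t\,h(t)W/M(c,t)$. The function $j$ is continuous, $j(0)=0<h'(0^+)$, and $j(t_1)=h(t_1)/t_1\ge h'_+(t_1)$. A maximizer $t$ of $h(t)-\int_0^tj$ on $[0,t_1]$ is therefore positive and satisfies $h'_+(t)\le j(t)\le h'_-(t)$. Take $\gamma=j(t)$ and $\beta=h(t)^2/M$. If this $\beta$ exceeds $\beta_0$, then $t=t_\beta$.

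Let the correlation spectrum have mass $1-q$ at $r_w=\epsilon$ and mass $q$ at $r_s=(1-(1-q)\epsilon)/q$. Its mean is one. We let $\epsilon\to0$, with $q\le\epsilon^2$ chosen below. By \eqref{eq:lv},
\[
\lambda_w\sim\rho_dp\epsilon^2,\qquad\lambda_s\sim\rho_d/q,\qquad v_w\to1,\qquad v_s\to\kappa .
\]
Put $c_0=q/(\rho_d\sqrt p\,\epsilon)$ and $c=\zeta c_0$, with $\zeta\in\{\zeta_-,\zeta_+\}$. On the strong modes $\bar w\sim\sqrt p\,\epsilon/\zeta$, and on the weak modes $w\sim\zeta\sqrt p\,q\epsilon$. Therefore
\begin{equation}\label{eq:two}
W\sim q,\qquad X\sim\sqrt p\,q\epsilon\,(\zeta+1/\zeta),\qquad cS(c)\sim c_0\Psi_\kappa(\zeta).
\end{equation}
For each $\epsilon$, choose $q$ so small that $h'_+(t)\ge(1-\epsilon^2)\sqrt{\beta_0}$ whenever $t^2\le\kappa\zeta_+c_0$. For the solution constructed above, both $\gamma$ and $h(t)/t$ are then $\sqrt{\beta_0}(1+O(\epsilon^2))$. Thus $\delta=O(\epsilon^2)$ and $\delta W=o(X)$. Equations \eqref{eq:fp}, \eqref{eq:key} and \eqref{eq:two} now give
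\[
\beta=\frac{\beta_0(1+O(\epsilon^2))}{W(c)}\to\infty,\qquad t^2\sim c_0\Psi_\kappa(\zeta)\to0 .
\]

Let $\beta$ correspond to $\zeta_+$ and $\beta'$ to $\zeta_-$. By \eqref{eq:dW} and \eqref{eq:two}, $W/W'-1$ is at least a positive constant times $\epsilon$. So $\beta'>\beta$ for small $\epsilon$, and $\mse(\beta')/\mse(\beta)\to\Gamma(\kappa)$ by \eqref{eq:Gamma2}. For the BRO, $F(\mu)\sim2/\mu^2$ gives $\log\ber\sim-1/(4\,\mse)$ as $\mse\to0$, which proves the last assertion. \qed

\subsection{Power Allocation: Proof of Theorem \ref{th:power}}\label{sec:power}
Put $k=\rho_d/p$. The range \eqref{eq:range} is $k\ge3$ and $\tau_dk\ge1$. Fix $t>0$ and $\beta$, and let $c$ solve $\beta M=h(t)^2$. We show that, in this range, $W$ increases when energy is moved to the pilots. By \eqref{eq:Vprime}, a nonnegative right derivative of $V_\beta$ at $t$ then stays nonnegative, so the minimizer cannot increase.

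Let a dot denote the derivative with respect to $\log p$ along \eqref{eq:budget}. The derivative of $\log\rho_d$ is $-1/(\tau_dk)\ge-1$. With $\theta=pr/(1+pr)\in(0,1)$, formula \eqref{eq:lv} reads
\[
\lambda=\rho_dr\theta,\qquad v=1+k\theta,\qquad \frac v\lambda=\frac1\lambda+\frac1{pr}.
\]
The derivative of $\log\theta$ is $1-\theta$. Hence, for some scalar $\ell$ that does not depend on $r$,
\[
\dot w=w\bar w(\ell-\theta),\qquad
\frac{d(v/\lambda)}{d\log p}=-\frac{1-1/(\tau_dk)+(k-1)\theta}{\lambda}\le-\frac{(k-1)\theta}{\lambda}.
\]
Let $\widetilde\E Y=\E[w\bar wY]/X$ and $\bar\theta=\widetilde\E\theta$, and take $\omega$ from \eqref{eq:omega}. Since $M$ is held fixed,
\[
0=\dot M\le cX\big(2\widetilde\E[\omega(\ell-\theta)]-(k-1)\bar\theta\big),
\]
and so
\begin{equation}\label{eq:ell}
2(\ell-\bar\theta)\,\widetilde\E\omega\ge(k-1)\bar\theta+2\widetilde\E[\omega(\theta-\bar\theta)].
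\end{equation}

Both $w$ and $\theta$ increase with $r$, so $\widetilde\E[w(\theta-\bar\theta)]\ge0$. Moreover, $(\bar\theta-\theta)_+\le\bar\theta(1-\theta)$ and $\theta(\bar\theta-\theta)_+\le\bar\theta^2/4$. As $\omega=(1+k\theta)\bar w+\xi w$, we obtain
\[
\widetilde\E[\omega(\theta-\bar\theta)]\ge-\widetilde\E[(1+k\theta)(\bar\theta-\theta)_+]\ge-\bar\theta(1-\bar\theta)-k\bar\theta^2/4 .
\]
The right side of \eqref{eq:ell} is therefore at least $\bar\theta\big[(k-3)(1-\bar\theta)+(k/2-1)\bar\theta\big]>0$. Thus $\dot W=X(\ell-\bar\theta)>0$, as required.

If $\tau_d\ge1/8$, then $\max\{1,3\tau_d\}\le8\tau_d$. The infimum over $\alpha$ may then be restricted to $\alpha/(1-\alpha)\le8\tau_d$. For each such $\alpha$, the error is nonincreasing in $\beta$ by Theorem~\ref{th:main}, and hence so is the infimum. \qed

\subsection{Order Statistics: Proof of Theorem \ref{th:zf}}\label{sec:zf}
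Condition on the pairs $(\lambda_j,v_j)$ and put $\bm G=\bm B^*\bm\Lambda\bm B$. Averaging over the noise gives
\begin{equation}\label{eq:zf1}
\E\,\MSE_m=-\sum_jv_j\lambda_j\,\partial_{\lambda_j}\E\tr\bm G^{-1}.
\end{equation}
Let $U_j=Y_j/\lambda_j$, where the $Y_j$ are iid with $\PP(Y_j\le y)=y/(1+y)$. Then $\PP(U_j\le c)=w_j:=c\lambda_j/(1+c\lambda_j)$. Write $U_{(1)}<U_{(2)}<\cdots$ for the order statistics, with $U_{(0)}=0$. We claim that
\begin{equation}\label{eq:zf2}
\E\tr\bm G^{-1}=\E\,U_{(n)},
\end{equation}
which is finite for $m>n$. This also follows from the distribution found by Gao, Smith and Clark \cite{gao}; we give a direct proof.

Write $\tr\bm G^{-1}=\tr\adj(\bm G)\,\pi^{-n}\int_{\mathbb C^n}e^{-\bm x^*\bm G\bm x}d\bm x$. By unitary invariance,
\[
\E\tr\bm G^{-1}=\int_0^\infty\frac{c^{n-1}}{(n-1)!}\,\E\big[\tr\adj(\bm G)\,e^{-cG_{11}}\big]\,dc .
\]
The exponential contributes the factor $\prod_j\bar w_j$ and changes the variances in the first column of $\bm B$ to $\bar w_j$. Applying the Cauchy--Binet formula to the $n$ principal minors gives
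\[
\E\tr\bm G^{-1}=\int_0^\infty\sum_{|I|=n-1}\ \prod_{i\in I}w_i\prod_{j\notin I}\bar w_j\ \Big(1+\sum_{i\in I}\bar w_i\Big)dc .
\]
The term $1$ gives the probability that $U_{(n-1)}\le c<U_{(n)}$, whose integral is $\E[U_{(n)}-U_{(n-1)}]$. Since $w_i\bar w_i=c\,\partial_cw_i$, the remaining terms equal $c$ times the density of $U_{(n-1)}$. This proves \eqref{eq:zf2}.

Let $J$ be the index with $U_J=U_{(n)}$. By \eqref{eq:zf1}, \eqref{eq:zf2} and dominated convergence, $\E\,\MSE_m=\E[v_JU_J]$. Now average over the iid pairs. The density of $U_j$ given $\lambda_j$ is $w_j\bar w_j/c$, so $\E[v_j\mid U_j=c]=S(c)$. Hence
\begin{equation}\label{eq:zf3}
\E\,\MSE_m=\E\big[U_{(n)}S(U_{(n)})\big].
\end{equation}
Adding variables $U_j$ can only lower $U_{(n)}$, so Lemma~\ref{lem:gamma} proves the inequality.

For sharpness, let $m/n\to\beta>1$. Then $U_{(n)}\pto c$, where $\beta W(c)=1$. The second moment of $U_{(n)}$ stays bounded, because $Y_{(n)}$ has the beta prime law with parameters $(n,m-n+1)$. So \eqref{eq:zf3} tends to $cS(c)$. By Lemma~\ref{lem:fp}, this is $\mse(\beta)$ for $h(t)=t$. Theorem~\ref{th:size}(b) now gives sharpness for $\kappa>9$. For $\kappa\le9$, take $m'=m+1$. \qed

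\subsection{A Divergence Identity: Proof of Theorem \ref{th:sqrt}}\label{sec:sqrt}
After a shift and a rescaling that do not depend on $m$, the error $\widehat{\bm e}=\widehat{\bm x}-\bm x_0$ minimizes $\|\sigma\bm z-\bm B\bm e\|+f(\bm e)$ for some $\sigma>0$. Since $m>n$, the first term is almost surely smooth, strictly convex and coercive. Approximating $f$ by mollified Moreau envelopes plus a vanishing multiple of $\|\bm e\|^2$ makes the minimizers converge, and can be done coordinatewise. We will compare expectations of bounded continuous functions, so we may assume that $f$ is smooth and strongly convex.

The plan is to compute the density $p_m$ of $\widehat{\bm e}$, and to write $p_{m+1}-p_m$ as the divergence of a field that points away from the origin.

\emph{Step 1: the density.} Put $s(\bm e)=\sqrt{\sigma^2+\|\bm e\|^2}$, $\bm F=\nabla^2f$ and $\bm S=\nabla^2s=(\bm I-\bm e\bm e^\top/s^2)/s$. Define $d_l(\bm e)$ and $\bm C_l(\bm e)$ by
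\[
\det(\bm F+q\bm S)=\sum_{l=0}^nd_lq^l,\qquad\adj(\bm F+q\bm S)=\sum_{l=0}^{n-1}\bm C_lq^l .
\]
Let $\varphi$ be the standard normal density on $\RR^n$. For a function $a$ on $[0,\infty)$ of polynomial growth, set
\[
[a](\bm e):=\int_0^\infty a(\chi)K(\bm e,\chi)\,d\chi,\qquad
K:=\frac s\sigma\,\varphi(\nabla f)\exp\Big(-\frac{s^2(\chi+\nabla s^\top\nabla f)^2}{2\sigma^2}\Big).
\]
Write the density of a chi variable $\chi_m$ as $a_m(\chi)e^{-\chi^2/2}$, so that $a_m$ is a multiple of $\chi^{m-1}$. We claim that
\begin{equation}\label{eq:dens}
p_m=\sum_{l=0}^nd_l\,[a_m^{(l)}].
\end{equation}

Fix $\bm e$ and write $\sigma\bm z-\bm B\bm e=s\chi\bm u$ with $\|\bm u\|=1$, so that $\chi\sim\chi_m$. The objective has gradient $\bm T=\nabla f-\bm B^\top\bm u$ and Hessian $\bm F+\bm B^\top(\bm I-\bm u\bm u^\top)\bm B/(s\chi)$. Given $(\chi,\bm u)$, the vector $\bm B^\top\bm u$ is $\mathcal N(-\chi\nabla s,s\bm S)$. Its density at $\nabla f$, multiplied by $e^{-\chi^2/2}$, equals $K$; here we use $(s\bm S)^{-1}=\bm I+\bm e\bm e^\top/\sigma^2$. The Hessian is conditionally independent of $\bm B^\top\bm u$. It equals $\bm F$ plus $1/\chi$ times a Wishart matrix with $m-1$ degrees of freedom and scale $\bm S$. Expanding in principal minors, its expected determinant is
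\[
\sum_ld_l\,(m-1)\cdots(m-l)\,\chi^{-l}=\sum_ld_l\,a_m^{(l)}(\chi)/a_m(\chi).
\]
Thus \eqref{eq:dens} is the Kac--Rice formula for the unique zero of $\bm T$. To justify it, note that $\bm T$ is a diffeomorphism of $\RR^n$. Let $p_m^{\bm b}$ be the right side of \eqref{eq:dens} with $\nabla f-\bm b$ in place of $\nabla f$. For continuous $\psi$ of compact support, a change of variables and Fubini's theorem give $\E\psi(\bm T^{-1}(\bm b))=\int\psi\,p_m^{\bm b}$ for almost every $\bm b$. Both sides are continuous in $\bm b$, so we may take $\bm b=\bm 0$.

\emph{Step 2: a positive function.} Let $\Delta(\chi)=e^{\chi^2/2}\big(\PP(\chi_m\le\chi)-\PP(\chi_{m+1}\le\chi)\big)$. Then
\begin{equation}\label{eq:ode}
\chi\Delta-\Delta'=a_{m+1}-a_m .
\end{equation}
The power series of the incomplete gamma function gives
\[
\Delta(\chi)=\sum_{j\ge m}(-1)^{j-m}\,\frac{\E|Z|^j}{j!}\,\chi^j,\qquad\text{so}\qquad\Delta^{(m)}(\chi)=\E\big[|Z|^me^{-\chi|Z|}\big]>0 .
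\]
Hence, for $l\le m-1$, the function $\Delta^{(l)}$ vanishes at $0$, is nonnegative and has polynomial growth.

\emph{Step 3: the identity.} We show that
\begin{equation}\label{eq:div}
p_{m+1}-p_m=\dv\bm J,\qquad\bm J:=\sum_{l=0}^{n-1}[\Delta^{(l)}]\,\bm C_l\nabla s .
\end{equation}
The matrix $\bm F+q\bm S$ is a Hessian, so its adjugate has divergence-free rows (Piola's identity). Therefore $\dv(\adj(\bm F+q\bm S)\nabla s)=\partial_q\det(\bm F+q\bm S)$, that is,
\begin{equation}\label{eq:piola}
\dv(\bm C_l\nabla s)=(l+1)d_{l+1}.
\end{equation}
Since $\|\nabla s\|^2=1-\sigma^2/s^2$, a Gaussian integral gives
\[
K=(2\pi)^{-1/2}\int_\RR e^{-\mathrm iq\chi-q^2/2}\,\varphi(\nabla f+\mathrm iq\nabla s)\,dq .
\]
Differentiate this in $\bm e$ and integrate by parts twice in $\chi$. With $\partial=d/d\chi$, for $a(0)=a'(0)=0$ we get
\begin{equation}\label{eq:grad}
\nabla[a]=-\big[(\bm F+\bm S\partial)(\nabla f+\nabla s\,\partial)a\big].
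\end{equation}
If $a(0)=0$, one integration by parts gives $\sigma^2[a']=s^2[(\chi+\nabla s^\top\nabla f)a]$, and so
\begin{equation}\label{eq:ibp}
\big[\nabla s^\top(\nabla f+\nabla s\,\partial)a\big]=[a'-\chi a].
\end{equation}
As $n\le m-1$, formula \eqref{eq:grad} applies to $\Delta^{(l)}$ for $l\le n-1$, and \eqref{eq:ibp} for $l\le n$. Combining them with \eqref{eq:piola} and the polynomial identity $\adj(\bm F+q\bm S)(\bm F+q\bm S)=\det(\bm F+q\bm S)\bm I$, we find
\[
\dv\bm J=\sum_{l=0}^nd_l\big[l\Delta^{(l-1)}+\chi\Delta^{(l)}-\Delta^{(l+1)}\big]=\sum_{l=0}^nd_l\big[(\chi\Delta-\Delta')^{(l)}\big].
\]
By \eqref{eq:ode} and \eqref{eq:dens}, this is \eqref{eq:div}.

\emph{Step 4: the direction of the field.} Adding a multiple of $\bm e\bm e^\top$ to a matrix does not change the product of its adjugate with $\bm e$. So $\adj(\bm F+q\bm S)\bm e=\adj(\bm F+q\bm I/s)\bm e$. Each coefficient in $q$ of the latter adjugate is positive semidefinite, and is diagonal when $\bm F$ is. By Step 2, $\bm J=\bm P(\bm e)\bm e$ with $\bm P$ positive semidefinite, and diagonal for separable $f$. For $\psi$ of class $C^1$ with compact support,
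\[
\int\psi\,(p_{m+1}-p_m)=-\int\nabla\psi^\top\bm P\bm e .
\]
This is nonnegative if $\psi$ is a nonincreasing function of $\|\bm e\|$. For separable $f$, it is also nonnegative if $e_i\partial_i\psi\le0$ for all $i$. These inequalities pass to general $f$ by the approximation above. The indicators of the two events in the theorem are bounded pointwise limits of functions of the first and the second kind, respectively. \qed

\section{Conclusion}\label{sec:conc}
In this work, we found the exact condition under which convex-relaxation decoders are free of double descent for all receive correlations. The data power must not exceed eight times the pilot energy per user, and the choice of constraint plays no role. Beyond this point, a small MSE can grow by a factor of at most $\Gamma(\kappa)+o(1)$, and this is attained. Whitening restores monotonicity, and so does optimal power allocation when $\tau_d\ge1/8$. For the BRO with correlation our results are asymptotic. It remains open whether the constant $9$ suffices for it in every dimension, as it does for complex ZF with iid gains, and what replaces it when each user has its own correlation matrix.

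\section*{Appendix}
\begin{lemma}\label{lem:nine}
Let $a\in(0,1)$ and $v\in[1,9]$ be random variables, and put $S=\E[va]/\E a$. For $0\le\xi\le S$, the variable $\omega=va+\xi(1-a)$ satisfies $2\E[a\omega]>\E a\,\E\omega$.
\end{lemma}
\begin{proof}
The difference of the two sides is affine in $\xi$, so it is enough to check the endpoints.

For $\xi=0$, put $b=a/\E a$. The difference is $(\E a)^2\,\E[vb(2b-1)]$. We have $vb(2b-1)>3(b-1)$ for all real $b$ and all $v\in[1,9]$. Indeed, this inequality is affine in $v$, and the polynomials $2b^2-4b+3$ and $18b^2-12b+3$ are positive. Since $\E b=1$, the difference is positive.

For $\xi=S$, we have $\E\omega=S$. Let $\widetilde\E Y=\E[aY]/\E a$, so that $\widetilde\E v=S$. The difference is $\E a\,\big(S-2\widetilde\E[(S-v)a]\big)$. It is positive if $v$ is constant. Otherwise, $0<a<1$ and the convexity bound $(S-v)_+\le(S-1)(9-v)/8$ give
\[
S-2\widetilde\E[(S-v)a]>S-2\widetilde\E(S-v)_+\ge S-\frac{(S-1)(9-S)}4=\frac{(S-3)^2}4\ge0 .\qedhere
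\]
\end{proof}

\begin{lemma}\label{lem:gamma}
If $v\in[1,\kappa]$ and $0<c'\le c$, then $c'S(c')\le\min\{\Gamma(\kappa),\,\kappa c'/c\}\;cS(c)$.
\end{lemma}
\begin{proof}
The second bound holds because $1\le S\le\kappa$. For the first, we may assume that $v$ is not constant, so that $1<S<\kappa$. Put $\varrho=c/c'$. Replacing $c$ by $c'$ multiplies the weight $w\bar w=c\lambda/(1+c\lambda)^2$ by a factor in $[1/\varrho,\varrho]$. Hence the positive function $\zeta(c)$ defined by
\[
\zeta(c)^2:=\frac{\kappa-S(c)}{S(c)-1}=\frac{\E[(\kappa-v)w\bar w]}{\E[(v-1)w\bar w]}
\]
satisfies $\zeta(c')\ge\zeta(c)/\varrho$. Now $S=(\kappa+\zeta^2)/(1+\zeta^2)$ is decreasing in $\zeta$, so
\[
\frac{c'S(c')}{cS(c)}\le\frac{\Psi_\kappa(\zeta(c)/\varrho)}{\Psi_\kappa(\zeta(c))}\le\Gamma(\kappa).\qedhere
\]
\end{proof}

\end{document}
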